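# A short proof of the central limit theorem for regularized canonical correlation coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the central limit theorems (CLT) of Yang and Pan for linear statistics of classical and regularized sample canonical correlation coefficients. The statistic is written through the log-determinant of one block matrix, which is then deformed into a deterministic matrix. Along the deformation the characteristic function obeys a linear differential equation. That equation gives the centring, the mean, the covariance and the Gaussian limit together, in all regimes of the dimensions. No earlier CLT for random matrices is used, the moment assumptions are unchanged, and the result extends from analytic to smooth test functions.

## 1. Introduction

When two groups of variables both have dimension comparable to the sample size, the classical null distributions for testing their independence no longer apply. Yang and Pan [18] proposed tests for this situation based on canonical correlation analysis. Let $X$ ($p_1\times n$) and $Y$ ($p_2\times n$) be the data matrices, and put $A_{xx}=XX^T/n$, $A_{xy}=XY^T/n$ and $A_{yy}=YY^T/n$. The tests use the eigenvalues of
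$$
T_{xy}=(A_{xx}+tI)^{-1}A_{xy}A_{yy}^{-}A_{xy}^T, \tag{1.1}
$$
where $A_{yy}^-$ is the Moore–Penrose inverse. For $t=0$ these are the squared sample canonical correlations, and $t>0$ allows $p_1>n$. The main result of [18], Theorems 2.2 and 2.3 there, is the CLT for linear statistics of these eigenvalues under independence.

The proof in [18] treats Gaussian data first. For $t=0$ it invokes Zheng's CLT for $F$-matrices [19], which rests on that of Bai and Silverstein [2]. For $t>0$ it develops a further CLT for perturbed sample covariance matrices. General data are then reached by interpolation with a smooth cutoff.

Our strategy is to replace all of these limit theorems by one computation. Up to factors that are deterministic or independent of $z$, $\det(z-T_{xy})$ is the determinant of a block matrix that is affine in $X$. We multiply its random part by $\sqrt s$ and shift its two diagonal blocks by scalars proportional to $1-s$. For the right scalars, the terms of order $n$ in the drift of the centred log-determinant combine into $n$ times a product of two errors of order $1/n$; see (A.11). Only a law of large numbers is then needed.

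There is no martingale decomposition, no separate expansion of the bias and no tightness argument for a resolvent process. The absence of outlying eigenvalues comes out as a corollary. The limit theorem is proved in full in Appendix A.

Several earlier works are close to this one.

- Hachem, Khorunzhiy, Loubaton, Najim and Pastur [7] proved a CLT for the log-determinant of a complex Gaussian separable model at a real argument. They used integration by parts and the Poincaré inequality, which are also our tools in Lemma A.3.
- CLTs for separable covariance matrices are proved in [1], and recently in [14] and, for superpositions, in [8]. The proof in [14] uses a linearization, and its mean and covariance have the same logarithmic shape as (2.11). These works follow the resolvent-process scheme of [2]. Our determinant is of separable type, but one factor is complex and depends on $z$.
- Bao, Hu, Xu and Zhang [3] treat sums of random projections, which covers $t=0$. They need no matching of fourth moments, but assume more than four moments of both samples.

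The main devices are also borrowed. The deformation is an interpolation of Guerra's type [5], known in random matrix theory as the method of characteristics; see [9] and, for log-determinants, [11]. The comparison with Gaussian entries follows Lytova and Pastur [12]. Using bounds polynomial in $1/|\Im z|$ to reach smooth functions and exclude outliers is an idea of Haagerup and Thorbjørnsen [6]; see also [13].

Section 2 states the results. Appendix A contains three lemmas and the proof of the CLT for smooth functions. Appendix B specializes it to analytic functions and recovers the formulas of [18].

## 2. Methodology and theory

The following assumptions are in force throughout.

**Assumption 1.** $p_1/n\to c_1\in(0,\infty)$ and $p_2/n\to c_2\in(0,\infty)$.

**Assumption 2.** $X=\Sigma_{xx}^{1/2}W$ and $Y=\Sigma_{yy}^{1/2}V$, where $\Sigma_{xx}$ and $\Sigma_{yy}$ are nonrandom and positive definite. The matrices $W$ and $V$ are independent. Each has i.i.d. real entries from a fixed law with mean $0$ and variance $1$, and $EW_{11}^4=3$.

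Write $F^A$ for the empirical spectral distribution (ESD) of a matrix $A$.

**Assumption 3.** One of the following holds.

- (C) $t=0$ and $c_1,c_2<1$.
- (R) $t>0$, $\|\Sigma_{xx}\|$ is bounded, and $F^{\Sigma_{xx}}\to H$ weakly.

In case (C) the inverse in (1.1) exists with probability tending to one.

Put $p=p_1$, $r=\min(p_2,n)$ and $\kappa=\min(c_2,1)$. In case (C) let $\mu_1=c_1\delta_0$. In case (R) let $\mu_1$ be $c_1$ times the image of $H$ under $\sigma\mapsto t/\sigma\in(0,\infty]$. Let $\mu_2=\kappa\delta_1+(1-\kappa)\delta_0$.

For $z\in\mathbb C^+$ set $d_1(x)=zx$ and $d_2(x)=(x-z)^{-1}$. With $\bar a=3-a$, consider the system
$$
u_a=\int M_a\,d\mu_a,\qquad M_a(x;z)=-\frac1{d_a(x)+u_{\bar a}},\qquad a=1,2, \tag{2.1}
$$
where $M_1(\infty;z)=0$. By Lemma A.1 it has a unique solution with $\Im u_1\ge0$ and $\Im u_2>0$. Extend the solution to $\mathbb C^-$ by conjugation, and define
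$$
\Gamma(z,\zeta)=\prod_{a=1}^2\int M_a(x;z)M_a(x;\zeta)\,d\mu_a(x). \tag{2.2}
$$

The limit of the ESD is known [17, 18]. We obtain it along the way in the following form.

**Theorem 2.1.** *$F^{T_{xy}}$ converges weakly in probability to the law $F$ on $[0,1]$ determined by*
$$
c_1\int\frac{x}{z-x}\,dF(x)=-\frac{\kappa u_1}{1+(1-z)u_1}. \tag{2.3}
$$

As in [18], let $F_n$ be $F$ with $c_1,\kappa,H$ replaced by $p/n,\ r/n,\ F^{\Sigma_{xx}}$. The statistic of interest is
$$
\mathcal L_n(\phi)=p\int\phi\,d\bigl(F^{T_{xy}}-F_n\bigr).
$$
Test functions are real on $[0,1]$. Complex ones are handled through their real and imaginary parts.

In case (C), $F$ is Wachter's law [17]. It has atoms $(1-c_2/c_1)_+$ at $0$ and $(1-(1-c_2)/c_1)_+$ at $1$. The rest of it is supported on $[\lambda_0-2b,\lambda_0+2b]$, where
$$
\lambda_0=c_1(1-c_2)+c_2(1-c_1),\qquad b=\sqrt{c_1c_2(1-c_1)(1-c_2)}.
$$
Put $\hat\phi(k)=\pi^{-1}\int_0^\pi\phi(\lambda_0+2b\cos\theta)\cos k\theta\,d\theta$.

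**Theorem 2.2.** *In case (C), let $\phi_1,\dots,\phi_l$ be analytic near $[\lambda_0-2b,\lambda_0+2b]$. Then $(\mathcal L_n(\phi_j))_j$ converges weakly to a Gaussian vector $(X_{\phi_j})_j$ with*
$$
EX_\phi=\sum_{k\ge1}\hat\phi(2k),\qquad \operatorname{cov}(X_\phi,X_\psi)=2\sum_{k\ge1}k\,\hat\phi(k)\hat\psi(k). \tag{2.4}
$$
*If $c_1<c_2$, put $\bar y_1=c_1/(1-c_2)$, $\bar y_2=c_1/c_2$, $h=(\bar y_1+\bar y_2-\bar y_1\bar y_2)^{1/2}$ and*
$$
z(\omega)=\Bigl[1+\frac{1-c_2}{c_2}\cdot\frac{1+h^2+h(\omega+\omega^{-1})}{(1-\bar y_2)^2}\Bigr]^{-1}.
$$
*Then, for $1<R_1<R_2$ close to $1$,*
$$
EX_\phi=\frac1{4\pi i}\oint_{|\omega|=R_1}\phi(z(\omega))\Bigl[\frac1{\omega-1}+\frac1{\omega+1}-\frac2{\omega+\bar y_2/h}\Bigr]d\omega, \tag{2.5}
$$
$$
\operatorname{cov}(X_\phi,X_\psi)=-\frac1{2\pi^2}\oint_{|\omega_1|=R_1}\oint_{|\omega_2|=R_2}\frac{\phi(z(\omega_1))\,\psi(z(\omega_2))}{(\omega_1-\omega_2)^2}\,d\omega_2\,d\omega_1. \tag{2.6}
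$$

**Remark 1.** In [18], (2.5) and (2.6) are written as limits of integrals over the unit circle, and the constant in (2.6) is misprinted as $1/(4\pi^2)$. For $\phi(x)=x$, (2.4) gives mean $0$ and variance $2b^2$, which agrees with Remark 3 of [18].

For the regularized case we use the variable $w=z/(1-z)$. Define the law $\underline F$ by $\kappa\underline F=c_1F+(\kappa-c_1)\delta_0$, and set
$$
\underline m(w)=\int\frac{d\underline F(x)}{x/(1-x)-w},\qquad u=w+\frac1{\underline m},\qquad v=\kappa\underline m+\frac{1-\kappa}{1+u}. \tag{2.7}
$$

**Theorem 2.3.** *In case (R), let $\phi_1,\dots,\phi_l$ be analytic on an open set $U\supset\operatorname{supp}F$. Suppose either that they are smooth on $[0,1]$, or that the supports of $F_n$ eventually lie in a fixed compact subset of $U$. Then $(\mathcal L_n(\phi_j))_j$ converges weakly to a Gaussian vector with*
$$
EX_\phi=-\frac1{4\pi i}\oint\phi\Bigl(\frac w{1+w}\Bigr)\,d\log\frac{v'(w)}{\underline m(w)^2}, \tag{2.8}
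$$
$$
\operatorname{cov}(X_\phi,X_\psi)=-\frac1{2\pi^2}\oint\!\!\oint\phi\Bigl(\frac{w_1}{1+w_1}\Bigr)\psi\Bigl(\frac{w_2}{1+w_2}\Bigr)\Bigl[\frac{v'(w_1)v'(w_2)}{(v(w_1)-v(w_2))^2}-\frac1{(w_1-w_2)^2}\Bigr]dw_1dw_2. \tag{2.9}
$$
*The contours are the positively oriented boundaries of small nested neighbourhoods of the image of $\operatorname{supp}F$ in the $w$-plane.*

**Remark 2.** Section B.4 expands (2.8) and (2.9) into the formulas of parts (a) and (b) of [18, Theorem 2.3]. In [18] the region of analyticity is described in the scale of the associated $F$-matrix. We read it as a condition on the composed function that appears in the contour integrals.

Some condition on $\phi$ near $\operatorname{supp}F_n$ is implicit in [18], since it is needed to define $\mathcal L_n(\phi)$. One large eigenvalue of $\Sigma_{xx}$ leaves $F$ unchanged but gives $F_n$ mass away from $\operatorname{supp}F$, where $\phi$ might have a pole.

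Both theorems follow from one statement about smooth functions. Fix a large absolute constant $N$. An *extension* of $\phi\in C^\infty[0,1]$ is a real function $\tilde\phi\in C_c^\infty(\mathbb C)$ that equals $\phi$ on $[0,1]$ and satisfies $\tilde\phi(\bar z)=\tilde\phi(z)$ and $\Delta\tilde\phi=O(|\Im z|^{2N})$. To construct one, continue $\phi$ to $C_c^\infty(\mathbb R)$ and multiply
$$
\sum_{k=0}^N(-1)^k\phi^{(2k)}(x)\frac{y^{2k}}{(2k)!},\qquad z=x+iy,
$$
by an even cutoff in $y$. The signed measure $d\nu_\phi=(2\pi)^{-1}\Delta\tilde\phi\,dx\,dy$ is invariant under conjugation and satisfies
$$
\int\log|z-x|\,d\nu_\phi(z)=\phi(x)\ \text{ on }[0,1],\qquad\int d\nu_\phi=0,\qquad\int|\Im z|^{-2N}d|\nu_\phi|<\infty. \tag{2.10}
$$

**Theorem 2.4.** *In both cases, for $\phi_1,\dots,\phi_l\in C^\infty[0,1]$, the vector $(\mathcal L_n(\phi_j))_j$ converges weakly to a Gaussian vector with*
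$$
\begin{aligned}
EX_\phi&=\frac12\int\log(1-\Gamma(z,z))\,d\nu_\phi(z),\\
\operatorname{cov}(X_\phi,X_\psi)&=-2\iint\log(1-\Gamma(z,\zeta))\,d\nu_\phi(z)\,d\nu_\psi(\zeta).
\end{aligned} \tag{2.11}
$$
*Here $|\Gamma|<1$, and the logarithm is the principal one.*

## Appendix A. Some lemmas and the proofs of Theorems 2.1 and 2.4

### A.1. Preliminaries

Besides Gaussian integration by parts and the Gaussian Poincaré inequality, we use three standard facts.

**(F1)** [10, 4] A square matrix with i.i.d. entries from a fixed nondegenerate law is invertible with probability tending to one.

**(F2)** [16] Let $c<1$ and $\alpha,\beta>0$. There are $c'>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $p\le cn$. If a $p\times n$ matrix has i.i.d. entries $\xi$ with $\sup_xP(|\xi-x|\le\alpha)\le1-\beta$, then its least singular value satisfies $P(s_{\min}\le c'\sqrt n)\le e^{-c'n}$. This is needed only in case (C).

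**(F3)** [12, Proposition 3.1] If $|\xi|\le\varepsilon$ and $\xi$ has cumulants $k_j$, then
$$
E\xi f(\xi)=\sum_{j=0}^3\frac{k_{j+1}}{j!}Ef^{(j)}(\xi)+O\Bigl(E|\xi|^5\sup_{|x|\le\varepsilon}|f^{(4)}(x)|\Bigr).
$$
The formula is exact for cubic polynomials, and the remainder comes from Taylor's theorem at $0$.

Let $P$ be the orthogonal projection onto the row space of $Y$. By (F1), applied to a square submatrix of $V$, it has rank $r$ with probability tending to one. It suffices to prove the theorems for every deterministic sequence of projections of rank $r$. The convergence is then uniform in $P$, and we may average over $Y$.

Put $Z=W/\sqrt n$ and
$$
T=(B+ZZ^T)^{-1}ZPZ^T,\qquad B=\begin{cases}t\Sigma_{xx}^{-1}&\text{in case (R)},\\ n^{-2}I&\text{in case (C)}.\end{cases}
$$
The eigenvalues of $T$ lie in $[0,1]$. In case (R), $T$ is similar to $T_{xy}$. In case (C) the same is true after replacing $B$ by $0$. The min–max principle shows that
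$$
\text{replacing }B=\varepsilon I\text{ by }0\text{ moves each eigenvalue of }T\text{ by at most }\varepsilon/s_{\min}(Z)^2. \tag{A.1}
$$
By (F2) this changes $\operatorname{tr}\phi(T)$ by $O_P(1/n)$. So we work with $T$ in both cases.

Spectral parameters $z,\zeta$ range over a bounded subset of $\mathbb C\setminus\mathbb R$, and $\eta=\min(1,|\Im z|,|\Im\zeta|)$. We write $\alpha\lesssim\beta$, or $\alpha=O_\eta(\beta)$, if $|\alpha|\le C\eta^{-k}\beta$ with $k$ absolute and $C$ independent of $n,z,\zeta$ and the interpolation parameters. For matrices the bound refers to the operator norm. Only finitely many exponents $k$ occur, and $N$ is chosen larger than all of them. By (2.10), such bounds can then be integrated against $\nu_\phi$.

In the rest of this appendix, $u_a$, $M_a$ and $\Gamma_n$ refer to (2.1) and (2.2) with the measures $\mu_{1n}=(p/n)F^B$ and $\mu_{2n}=F^P$. These measures converge weakly to $\mu_1$ and $\mu_2$ on $[0,\infty]$.

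**Lemma A.1.** *For $z\in\mathbb C^+$ and large $n$, the system has a unique solution with $\Im u_1\ge0$ and $\Im u_2>0$. The solution is continuous in $z$, and*
$$
|u_a|\lesssim1,\qquad |M_a|\lesssim1,\qquad\Im u_2\gtrsim1,\qquad1-|\Gamma_n(z,\zeta)|\gtrsim1.
$$
*The same holds for the limiting system. The solutions converge to its solution, and $\Gamma_n\to\Gamma$.*

*Proof.* We have $|d_2|\lesssim1$ and $\Im d_2\ge\delta$ for some $\delta\gtrsim1$. For fixed $n$, $\Im d_1$ also has a positive lower bound. Brouwer's theorem on a product of two closed half-discs therefore gives a solution, and $|M_2|,|u_2|\le1/\delta$.

In case (R), $B\succeq tI/\|\Sigma_{xx}\|$ gives $|u_1|\lesssim1$. In case (C), integrate $(d_a+u_{\bar a})M_a=-1$ for $a=1,2$ and subtract:
$$
\frac1z\int d_2M_2\,d\mu_{2n}=-\frac{1-p/n}z+\int xM_1\,d\mu_{1n}.
$$
The right side has imaginary part at least $(1-p/n)\Im z/|z|^2\gtrsim1$. So $\max|M_2|\gtrsim1$, which again gives $|u_1|\lesssim1$.

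Let $\beta_a=\int|M_a|^2d\mu_{an}$. Taking imaginary parts in (2.1),
$$
\Im u_1\ge\beta_1\Im u_2,\qquad\Im u_2\ge\beta_2(\Im u_1+\delta). \tag{A.2}
$$
Since $\beta_2\gtrsim1$, we get $\Im u_2\gtrsim1$ and hence $|M_1|\lesssim1$. Also $1-\beta_1\beta_2\ge\delta/(\Im u_1+\delta)\gtrsim1$. The Cauchy–Schwarz inequality gives the bound on $\Gamma_n$.

By these bounds, subsequential limits of the solutions exist and solve the limiting system. For either system, two solutions $u$ and $\hat u$ satisfy
$$
\hat M_a-M_a=(\hat u_{\bar a}-u_{\bar a})\hat M_aM_a. \tag{A.3}
$$
By (A.2) and Cauchy–Schwarz, the product of the two integrals of $\hat M_aM_a$ has modulus less than $1$. Integrating (A.3) therefore gives $\hat u=u$. Uniqueness and the bounds imply continuity and convergence. ∎

### A.2. The interpolating matrix

Let $D_1=zB$ and $D_2=(P-z)^{-1}$. For $0\le s\le1$ define
$$
K_s(z)=\begin{pmatrix}-D_1-(1-s)u_2I&\sqrt s\,Z\\ \sqrt s\,Z^T&-D_2-(1-s)u_1I\end{pmatrix},\qquad G=K_s(z)^{-1}.
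$$
Both matrices are complex symmetric. At $s=0$, $G$ is the deterministic matrix $M=\operatorname{diag}(M_1(B),M_2(P))$. At $s=1$, the Schur complement of the lower block is
$$
-zB-Z(z-P)Z^T=-(B+ZZ^T)(z-T).
$$
Hence, at $s=1$, with $G_{22}$ the lower block of $G$,
$$
|\det K_1(z)|=\det(B+ZZ^T)\,\frac{|\det(z-T)|}{|\det(z-P)|}, \tag{A.4}
$$
$$
\operatorname{tr}PG_{22}=r(z-1)-(z-1)^2\operatorname{tr}T(z-T)^{-1}. \tag{A.5}
$$

**Lemma A.2.** *For every real $Z$, $\|G\|\lesssim\Lambda(Z):=1+\|(B+ZZ^T)^{-1}\|$.*

*Proof.* Take $z\in\mathbb C^+$. Let $K_sx=y$, with $x=(x_1,x_2)$ a unit vector and $\|y\|\le1$. The imaginary part of $x^*K_sx$ gives
$$
x_1^*(B+(1-s)I)x_1+\|x_2\|^2\lesssim\|y\|.
$$
The second block row of $K_sx=y$ then gives $s\|Z^Tx_1\|^2\lesssim\|y\|$. Add the two bounds and use $B+(1-s)I+sZZ^T\succeq\Lambda^{-1}I$. This yields $\Lambda^{-1}\lesssim\|y\|$. ∎

Each moment of $\Lambda$ is bounded in $n$. In case (R), $\Lambda$ itself is bounded. In case (C), $\Lambda\le1+n^2$ always, and by (F2) $\Lambda\le C$ outside an event of exponentially small probability.

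Let $\Pi_1,\Pi_2$ be the projections onto the two blocks, and put $\tau_a(Q)=n^{-1}\operatorname{tr}\Pi_aQ$. The index $i$ runs over the first block and $j$ over the second. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma A.3.** *Let $W$ be Gaussian, and let $A$ be deterministic with $\|A\|\le1$. Then*
$$
\bigl\|n^{-1}\operatorname{tr}A(G-M)\bigr\|_2\lesssim\frac1n, \tag{A.6}
$$
$$
\bigl\|\tau_1(G(z)\Pi_2G(\zeta))-\Theta_s(z,\zeta)\bigr\|_2\lesssim\frac1n,\qquad\text{where }\ \Theta_s=\frac{s\Gamma_n}{1-s^2\Gamma_n}. \tag{A.7}
$$

*Proof.* The left sides are $\lesssim1$. We may therefore assume that $n$ exceeds any prescribed $C\eta^{-k}$.

Put $Q=G(z)\Pi_2G(\zeta)$ and $J_{ij}=e_ie_j^T+e_je_i^T$, so that $\partial G/\partial Z_{ij}=-\sqrt s\,GJ_{ij}G$. The gradients of $n^{-1}\operatorname{tr}AG$ and $n^{-1}\operatorname{tr}AQ$ are $p\times n$ matrices of operator norm $\lesssim\Lambda^3/n$. By the Poincaré inequality, both traces have variance $\lesssim n^{-2}$. It remains to compute the expectations.

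For any matrix $R$,
$$
\frac1n\sum_{i,j}J_{ij}RJ_{ij}=\mathcal S(R)+O(\|R\|/n),\qquad\mathcal S(R)=\tau_2(R)\Pi_1+\tau_1(R)\Pi_2.
$$
Take expectations in $K_sG=I$ and $K_sQ=\Pi_2G(\zeta)$, and integrate by parts in $Z$. The variance bound lets us replace normalized traces by their means. We obtain
$$
\hat M^{-1}EG=I+O_\eta(1/n), \tag{A.8}
$$
$$
\hat M^{-1}EQ=\bigl(\Pi_2+s\,\mathcal S(EQ)\bigr)EG(\zeta)+O_\eta(1/n). \tag{A.9}
$$
Here $\hat M$ is $M$ with $u_a$ replaced by $\hat u_a=(1-s)u_a+sg_a$, where $g_a=E\tau_a(G)$.

Take $z\in\mathbb C^+$, so that $\Im g_a\ge0$. By (A.8), $\|\hat M\|\le2\|EG\|\lesssim1$ and $EG=\hat M+O_\eta(1/n)$. Put $\hat\beta_a=\tau_a(\hat M\hat M^*)$. Since $\Im\hat u_a\ge s\Im g_a$, we get as in (A.2)
$$
\Im\hat u_1\ge s\hat\beta_1\Im\hat u_2-O_\eta(1/n),\qquad\Im\hat u_2\ge s\hat\beta_2(\Im\hat u_1+\delta)-O_\eta(1/n).
$$
Thus $s^2\hat\beta_1\hat\beta_2(\Im\hat u_1+\delta)\le\Im\hat u_1+O_\eta(1/n)$, and so $s^2\hat\beta_1\hat\beta_2\le1$. The identity (A.3) gives
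$$
g_a-u_a=s\,\tau_a(\hat MM)\,(g_{\bar a}-u_{\bar a})+O_\eta(1/n).
$$
The product of the two coefficients has modulus at most $(\beta_1\beta_2)^{1/2}$, and $1-\beta_1\beta_2\gtrsim1$. Hence $g_a-u_a=O_\eta(1/n)$. Both $\hat M$ and $EG$ therefore equal $M+O_\eta(1/n)$, which proves (A.6).

Now put $q_a=E\tau_a(Q)$ and $\gamma_a=\tau_a(M(z)M(\zeta))$. Multiply (A.9) by $\hat M$ and apply $\tau_1$ and $\tau_2$:
$$
q_1=s\gamma_1q_2+O_\eta(1/n),\qquad q_2=\gamma_2(1+sq_1)+O_\eta(1/n).
$$
Since $\gamma_1\gamma_2=\Gamma_n$ and $1-|\Gamma_n|\gtrsim1$, solving for $q_1$ proves (A.7). ∎

### A.3. The Gaussian case

By the Cramér–Wold device it suffices to treat one function $\phi$. Write $\nu=\nu_\phi$ and define
$$
L_s=\int\bigl(\log|\det K_s(z)|-\log|\det K_0(z)|-ns\,u_1u_2\bigr)\,d\nu(z).
$$
Since $\nu$ is invariant under conjugation, $L_s$ is real, and real parts may be omitted under $\int d\nu$. Clearly $L_0=0$. By (A.4) and (2.10),
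$$
L_1=\operatorname{tr}\phi(T)-\mathcal E_n,\qquad\mathcal E_n=\operatorname{tr}\phi(P)+\int\bigl(\log|\det K_0|+nu_1u_2\bigr)d\nu, \tag{A.10}
$$
and $\mathcal E_n$ is deterministic.

Regard $L$ as a function of $s$ and the matrix $\sqrt sZ$, taken as separate variables. Let $\partial_{ij}$, $\nabla$ and $\Delta$ act on the matrix variable. Then
$$
\partial_sL=n\int\bigl(u_2\tau_1(G)+u_1\tau_2(G)-u_1u_2\bigr)d\nu,
$$
$$
\partial_{ij}L=2\int G_{ij}\,d\nu,\qquad\partial_{ij}^2L=-2\int\bigl(G_{ii}G_{jj}+G_{ij}^2\bigr)d\nu.
$$
Summing over $i$ and $j$ gives the two identities on which the proof rests:
$$
\Bigl(\partial_s+\frac\Delta{2n}\Bigr)L=-\int\Bigl[n\bigl(\tau_1(G)-u_1\bigr)\bigl(\tau_2(G)-u_2\bigr)+\tau_1(G\Pi_2G)\Bigr]d\nu, \tag{A.11}
$$
$$
\frac{|\nabla L|^2}{2n}=2\iint\tau_1\bigl(G(z)\Pi_2G(\zeta)\bigr)\,d\nu(z)\,d\nu(\zeta). \tag{A.12}
$$

Let $W$ be Gaussian and put $\Phi(s)=Ee^{iL_s}$. The heat equation gives
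$$
\Phi'(s)=E\Bigl[e^{iL}\Bigl(i\Bigl(\partial_s+\frac\Delta{2n}\Bigr)L-\frac{|\nabla L|^2}{2n}\Bigr)\Bigr].
$$
The differentiation is legitimate because $\Lambda$ is bounded for fixed $n$. By (A.6), the first term in (A.11) is $O(1/n)$ in $L^1$. Applying (A.7) to the remaining terms,
$$
\Phi'(s)=-\Bigl[i\int\Theta_s(z,z)\,d\nu+2\iint\Theta_s\,d\nu\,d\nu\Bigr]\Phi(s)+O(1/n),\qquad\Phi(0)=1.
$$
The bracket is bounded, and $\int_0^1\Theta_s\,ds=-\frac12\log(1-\Gamma_n)$. Solving the equation and using dominated convergence, we find
$$
Ee^{iL_1}\longrightarrow\exp\Bigl(\frac i2\int\log(1-\Gamma(z,z))\,d\nu+\iint\log(1-\Gamma)\,d\nu\,d\nu\Bigr). \tag{A.13}
$$
This applies to every real multiple of $\phi$. So $\operatorname{tr}\phi(T)-\mathcal E_n$ has the Gaussian limit described in (2.11).

### A.4. The general case

Choose $\varepsilon_n\to0$ so slowly that $\varepsilon_n^{-4}E[W_{11}^4;\,|W_{11}|>\varepsilon_n\sqrt n]\to0$. Put $\hat Z_{ij}=Z_{ij}1\{|Z_{ij}|\le\varepsilon_n\}$. Then $\hat Z=Z$ with probability tending to one. The cumulants of $\hat Z_{11}$ satisfy
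$$
|k_1|+|k_2-1/n|+|k_4|+E|\hat Z_{11}|^5=o(n^{-2}),\qquad k_3=O(n^{-3/2}). \tag{A.14}
$$

Let $f(Z)=e^{iL_1}$. For $1\le k\le5$, $\partial_{ij}^kf$ is $f$ times a fixed linear combination of $\nu$-integrals of products of $k$ entries of $G$, possibly at different spectral parameters. In each product, each of the indices $i$ and $j$ occurs exactly $k$ times. Hence $|\partial_{ij}^kf|\le C\Lambda^k$.

For $k=3$ the products have the form $G_{ii}G'_{ij}G''_{jj}$ or $G_{ij}G'_{ij}G''_{ij}$, where primes mark the spectral parameters. The sum of the first over $i,j$ is a bilinear form of $G'$ in two vectors of length $\lesssim\sqrt n\,\Lambda$. The sum of the second is bounded by Cauchy–Schwarz, since $\sum_{i,j}|G_{ij}|^2\le n\|G\|^2$. Therefore
$$
\Bigl|\sum_{i,j}\partial_{ij}^3f\Bigr|\le Cn\Lambda^3. \tag{A.15}
$$

Let $Z^\theta=\sqrt\theta\,\hat Z+\sqrt{1-\theta}\,Z^0$, where $Z^0$ is independent of $Z$ and has i.i.d. $N(0,1/n)$ entries. One of the two coefficients is at least $2^{-1/2}$. Conditioning on the other summand shows that the entries of $\sqrt nZ^\theta$ satisfy the hypothesis of (F2) uniformly in $\theta$. Consequently the supremum of $\Lambda(Z')$ over $\|Z'-Z^\theta\|\le2\varepsilon_n$ has bounded moments.

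Apply (F3) to each $\hat Z_{ij}$ and Gaussian integration by parts to each $Z^0_{ij}$. By (A.14), uniformly in $\theta$,
$$
\begin{aligned}
\frac d{d\theta}Ef(Z^\theta)&=\frac12\sum_{i,j}E\Bigl[\Bigl(\frac{\hat Z_{ij}}{\sqrt\theta}-\frac{Z_{ij}^0}{\sqrt{1-\theta}}\Bigr)\partial_{ij}f(Z^\theta)\Bigr]\\
&=\frac{\sqrt\theta\,k_3}4\,E\sum_{i,j}\partial_{ij}^3f(Z^\theta)+\frac{o(1)}{\sqrt\theta}.
\end{aligned}
$$
By (A.15) the first term is $O(n^{-1/2})$. Integrating over $\theta$ shows that (A.13) holds for general $W$.

### A.5. The centring

For Gaussian $W$, (A.5) and (A.6) give
$$
\frac1n\operatorname{tr}T(z-T)^{-1}=\frac rn\cdot\frac{z-1-M_2(1;z)}{(z-1)^2}+o_P(1)=-\frac{(r/n)u_1}{1+(1-z)u_1}+o_P(1).
$$
This proves Theorem 2.1 for Gaussian $W$. Since $L_1$ is tight, it follows that
$$
\mathcal E_n/p\to\int\phi\,dF. \tag{A.16}
$$
Tightness of $L_1$ for general $W$ then proves Theorem 2.1 in general.

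Now fix $n$. Apply (A.16) to the models with matrices $B\otimes I_k$ and $P\otimes I_k$, as $k\to\infty$. These fall under case (R). By (A.10), $\mathcal E_n/p$ depends only on $\mu_{1n}$ and $\mu_{2n}$, so it does not change with $k$. Hence $\mathcal E_n=p\int\phi\,dF_n^B$ exactly, where $F_n^B$ is the limiting ESD of these models.

In case (R), $F_n^B=F_n$ by definition. In case (C), $F_n$ is the limiting ESD of the same models with $B$ replaced by $0$. Then (A.1) and (F2) give $p\int\phi\,d(F_n^B-F_n)=O(1/n)$. In both cases $\mathcal L_n(\phi)=L_1+o_P(1)$, and Theorem 2.4 is proved. ∎

## Appendix B. Proofs of Theorems 2.2 and 2.3

From here on, $u_a$ denotes the solution of the limiting system and $J=\operatorname{supp}F$. We use the notation (2.7) in both cases.

### B.1. Contour integrals

Integrate the identity
$$
\frac1{x/(1-x)-w}=-\frac1w\Bigl(1+\frac{(1-z)x}{z-x}\Bigr)
$$
against $\underline F$ and use (2.3). This gives $\underline m=-1/(w+zu_1)$, so $u=-zu_1$. The system (2.1) then gives $v=u_2/z$ and takes the form
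$$
u=\int\frac{d\mu_1(x)}{x+v},\qquad v=\frac\kappa{u-w}+\frac{1-\kappa}{1+u}. \tag{B.1}
$$
Let a tilde on $u,v,w,\underline m$ denote evaluation at $\zeta$. Then $\Gamma=\alpha\beta$, where
$$
\alpha=\int\frac{d\mu_1(x)}{(x+v)(x+\tilde v)},\qquad\beta=\kappa\underline m\,\tilde{\underline m}+\frac{1-\kappa}{(1+u)(1+\tilde u)}.
$$
Subtracting (B.1) at the two points gives $u-\tilde u=-\alpha(v-\tilde v)$ and $v-\tilde v=\kappa\underline m\,\tilde{\underline m}(w-\tilde w)-\beta(u-\tilde u)$. Hence $v\ne\tilde v$ for $z\neq\zeta$, and
$$
1-\Gamma(z,\zeta)=\kappa\,\underline m\,\tilde{\underline m}\,\frac{w-\tilde w}{v-\tilde v}. \tag{B.2}
$$

By (2.7), the right side is meromorphic on the connected set $(\mathbb C\setminus J)^2$, and $|\Gamma|<1$ on a dense subset. Riemann's extension theorem and the maximum principle show that $\Gamma$ is holomorphic there, with $|\Gamma|<1$. So $\log(1-\Gamma)$ is holomorphic on $(\mathbb C\setminus J)^2$.

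Let $\phi$ be smooth on $[0,1]$ and analytic near $J$. Near $J$, the extension constructed in Section 2 differs from $\Re\phi(z)$ by a smooth function vanishing to order $2N+2$ on the real axis. Using a cutoff, we may therefore take $\tilde\phi=\Re\phi$ near $J$, so that $\partial\tilde\phi=\phi'/2$ there. For $g$ holomorphic off $J$, Stokes' theorem gives
$$
\int g\,d\nu_\phi=\frac2\pi\int\bar\partial(g\,\partial\tilde\phi)\,dx\,dy=-\frac1{2\pi i}\oint g\,\phi'\,dz=\frac1{2\pi i}\oint\phi\,dg, \tag{B.3}
$$
where the contour closely surrounds $J$. Apply (B.3) to each variable in (2.11) and insert (B.2):
$$
\begin{aligned}
EX_\phi&=-\frac1{4\pi i}\oint\phi\;d\log\Bigl(\frac1{\underline m^2}\frac{dv}{dw}\Bigr),\\
\operatorname{cov}(X_\phi,X_\psi)&=-\frac1{2\pi^2}\oint\!\!\oint\phi(z)\psi(\zeta)\Bigl[\frac{dv\,d\tilde v}{(v-\tilde v)^2}-\frac{dw\,d\tilde w}{(w-\tilde w)^2}\Bigr].
\end{aligned} \tag{B.4}
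$$
The last term equals $dz\,d\zeta/(z-\zeta)^2$, and its contribution over nested contours is zero.

In case (R), $J\subset[0,1)$, because $B$ is bounded below and $\|Z\|=O_P(1)$ for Gaussian $W$. So (B.4) is the same as (2.8) and (2.9). This proves Theorem 2.3 for functions that are smooth on $[0,1]$.

### B.2. Functions controlled only near the support

In case (R), let a compact set $J_0\subset U$ contain $J$ and, for large $n$, the supports of $F_n$. Choose a smooth $\chi\ge0$ that vanishes near $J_0$ and equals $1$ outside a compact set $J_1\subset U$. By (B.4), its limiting mean and variance are zero. So $\operatorname{tr}\chi(T_{xy})=\mathcal L_n(\chi)\to0$ in probability.

With probability tending to one, all eigenvalues therefore lie in $J_1$. We may replace each $\phi_j$ by a smooth function that agrees with it near $J_1$. This completes the proof of Theorem 2.3. ∎

In case (C), counting dimensions shows that $T_{xy}$ has at least $(p-r)_+$ eigenvalues equal to $0$ and at least $(p+r-n)_+$ equal to $1$. In $\mathcal L_n$ these cancel the atoms of $pF_n$ exactly. The preceding argument applies to the remaining eigenvalues, with $J_0$ a small closed neighbourhood of $[\lambda_0-2b,\lambda_0+2b]$. So the CLT holds with (B.4), the contours surrounding this interval only.

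### B.3. The classical formulas

In case (C) write $c=c_1$. Then (B.1) gives $u=c/v$, and solving for $w$ yields
$$
z=\frac{\kappa(1-c)}{1-c-v}+\frac{c(1-\kappa)}{c+v},\qquad\kappa\underline m\,(1+w)=v+c-1.
$$
Define $\rho>0$ and $\xi$ by
$$
\rho^2=\frac{c(1-\kappa)}{\kappa(1-c)},\qquad\rho\xi=\frac{c+v}{1-c-v}.
$$
Using $w-\tilde w=(1+w)(1+\tilde w)(z-\zeta)$ in (B.2), we obtain
$$
z=\lambda_0+b(\xi+\xi^{-1}),\qquad1-\Gamma(z,\zeta)=(1-c)\Bigl(1-\frac1{\xi(z)\xi(\zeta)}\Bigr).
$$
Since $1-\Gamma(z,\bar z)>0$, we have $|\xi|>1$. Expand the logarithms in (2.11) in powers of $1/\xi$ and use (B.3). As $(2\pi i)^{-1}\oint\phi\,d\xi^{-k}=-k\hat\phi(k)$, this gives (2.4).

If $c_1<c_2$, then $\rho=\bar y_2/h<1$. The substitution $\xi=-(\omega+\rho)/(1+\rho\omega)$ preserves the unit disc, turns $z$ into $z(\omega)$, and gives
$$
1-\xi^{-2}=\frac{(1-\rho^2)(\omega^2-1)}{(\omega+\rho)^2}.
$$
Taking the logarithmic derivative proves (2.5). Finally, $v$ is a Möbius function of $\omega$, and $dv\,d\tilde v/(v-\tilde v)^2$ is Möbius invariant. So (B.4) gives (2.6), and Theorem 2.2 is proved. ∎

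### B.4. Agreement with the regularized formulas of Yang and Pan

This section only changes notation. We write $\zeta$ for the variable called $z$ in [18].

**(a) $c_2<1$.** Put $q=c_2/(1-c_2)$, $y_1=c_1/c_2$, $y_2=c_1/(1-c_2)$, $w=q\zeta$ and $\underline m_y(\zeta)=q\,\underline m(w)$. Let $H_t$ be the image of $H$ under $\sigma\mapsto t/((1-c_2)\sigma)$. The Stieltjes transform $m$ of the law $F_{y_2t}$ of [18] is the unique solution, in the half-plane of $x$, of
$$
m=m_1,\qquad m_k(x)=\int\frac{dH_t(\lambda)}{(\lambda-x+\varpi(x))^k},\qquad\varpi=\frac1{1+y_2m};
$$
see [15]. Below, $m$, $m'$, $m_k$ and $\varpi$ are evaluated at $x=-\underline m_y(\zeta)$.

For $\Im w>0$ we have $\Im u\le0$, because $\underline m$ is the Stieltjes transform of a probability law. By (B.1), $u/y_2$ solves the equation for $m$. Hence
$$
u=y_2m,\qquad\frac v{1-c_2}=\underline m_y+\varpi,\qquad\zeta=-\frac1{\underline m_y}+y_1m.
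$$
In [18], $h=-\underline m_y^2/(1-y_1\underline m_y^2m')$ and $g=y_2\varpi^2m'$. Differentiation gives
$$
\underline m_y'=-h,\qquad1+g=\frac1{1-y_2\varpi^2m_2},\qquad\frac d{d\zeta}\frac v{1-c_2}=-h(1+g).
$$
In the four-term covariance kernel of [18, Theorem 2.3(a)], the first and third terms therefore cancel. The other two are those of (2.9).

Moreover, $v'/\underline m^2$ is a constant multiple of $[(1-y_1\underline m_y^2m')(1-y_2\varpi^2m_2)]^{-1}$. Half its logarithmic derivative in $\zeta$ is
$$
\frac{y_1\int\underline m_y^3\,\lambda\,(\lambda+\underline m_y)^{-3}\,dF_{y_2t}(\lambda)}{(1-y_1\underline m_y^2m')^2}+h\,\frac{y_2\varpi^2m_3+y_2^2\varpi^4m'm_3-y_2^2\varpi^3m'm_2}{1-y_2\varpi^2m_2}.
$$
This is the kernel of the mean in [18, Theorem 2.3(a)].

**(b) $c_2\ge1$.** Here $\kappa=1$ and $v=\underline m$. With $w=\zeta/t$ and $\underline s(\zeta)=\underline m(w)/t$, (B.1) becomes the Marčenko–Pastur equation
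$$
\zeta=-\frac1{\underline s}+c_1\int\frac{\lambda\,dH(\lambda)}{1+\lambda\underline s}.
$$
The covariance kernel reduces to $\underline s'(\zeta_1)\underline s'(\zeta_2)/(\underline s(\zeta_1)-\underline s(\zeta_2))^2$. The kernel of the mean is
$$
\frac12\frac d{d\zeta}\log\frac{\underline s'}{\underline s^2}=\frac{c_1\int\lambda^2\underline s^3(1+\lambda\underline s)^{-3}\,dH(\lambda)}{\bigl(1-c_1\int\lambda^2\underline s^2(1+\lambda\underline s)^{-2}\,dH(\lambda)\bigr)^2}.
$$
These are the formulas of [18, Theorem 2.3(b)], apart from two misprints there: $(1+\lambda\underline s^3)^{-3}$ should read $(1+\lambda\underline s)^{-3}$, and the second $\phi_i$ in the covariance should read $\phi_j$.
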